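\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\G}{\mathcal{G}}
\newcommand*{\M}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{grule}{Rule}

\begin{document}

\title{Complete graphical rules for identification from multiple selected samples of an unrestricted population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schnell \& Kenah (2024) give sufficient conditions for combining selected samples that record different variables.
They leave open how to tell whether a given target can be reached, and what form the cohort and case-control conditions take for time-dependent exposures.
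We study these questions in the model that assumes no independencies among the substantive variables.
There may be any number of studies.
Each selects on a known set of variables, which it need not record, and measures arbitrary sets of variables in random subsamples.
Samples are unlinked, all probabilities are strictly positive, and identifiability is required over all finite state spaces.
We prove that two graphical rules, which run in polynomial time, determine exactly which conditional distributions are identifiable in the population and in each study.
The rules show that a sample selected on an unrecorded variable can secure identification without any rank condition, even where no do-calculus formula exists.
Under sequential exchangeability, we deduce necessary and sufficient conditions for identifying causal risks, risk differences, risk ratios, and odds ratios of time-dependent exposures.
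\end{abstract}

\section{Introduction}

Epidemiologic evidence usually comes from several samples, each selected in its own way and each missing some variables.
For a single sample, the consequences of selection are well understood.
\cite{hernan2004structural} describe them with directed acyclic graphs (DAGs).
\cite{bareinboim2014} characterize the conditional distributions that survive selection, \cite{correa2019} do the same for causal effects, and \cite{didelez2010} and \cite{bareinboim2012} treat odds ratios.
\cite{kenah2023} organizes the subject around a cohort condition, which yields causal risks, and a case-control condition, which yields causal odds ratios.

\cite{schnell2024} extend this approach to multiple samples.
Their Theorem~1 identifies a target once it has been split into components that can each be carried over from some sample.
They point out that the analyst must find the splitting unaided and may not know whether one exists.
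They also propose sequential cohort and case-control conditions as future work.
The search algorithm of \cite{tikka2021} automates derivations in the do-calculus, but \cite{kivva2026} show that the do-calculus is incomplete for multiple sources, so a failed search settles nothing.
\cite{karvanen2026} lists data fusion from arbitrary sources among the problems with no complete characterization.
The estimation theory of \cite{graham2024} takes identifiability as an assumption.

If every sample records the causes of its own selection, then the data amount to a list of conditional distributions, as in \cite{gelman1993}.
The main difficulty lies with samples that do not, such as a disease registry whose coverage depends on an exposure that it never measures.
Such a sample supplies no conditional distribution of the population.
It supplies only a bilinear equation in the population distribution and the unknown selection probabilities.
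Shadow-variable methods solve related equations by assuming a rank or completeness condition \citep{dhaultfoeuille2010, miao2024}.

We ask what can be learned with no such condition and no independence assumptions among the substantive variables.
For the model of Section~\ref{sec:model}, which has finite state spaces, positive probabilities, and unlinked samples, we give two rules and prove that they find every identifiable conditional distribution (Theorems~\ref{thm:population} and~\ref{thm:study}).
However many studies there are, no step of the argument needs to reweight by more than two selection mechanisms.
We then derive sequential cohort and case-control conditions and prove that, in this model, there is no other way to identify the usual measures of causal effect (Theorem~\ref{thm:causal}).

\section{Graphical models for multiple selected samples}
\label{sec:model}

\subsection{Studies, samples, and identifiability}

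Let $V$ be a finite set of variables, some of which may never be measured.
A subset of $V$ also denotes the corresponding random vector, and $[L \mid H]$ denotes the population distribution of $L$ given $H$.

A \emph{design} consists of studies $j = 1, \dots, m$.
Study $j$ has a selection indicator $S_j$, a set $R_j \subseteq V$ of causes of selection, and one or more \emph{samples}.
Each sample is a simple random subsample of the study, and we name it by the set $O \subseteq V$ that it records, which may be empty.
A sample of study $j$ is \emph{full} if $R_j \subseteq O$ and \emph{partial} otherwise.
A study is \emph{transparent} if it has a full sample and \emph{opaque} otherwise.

A \emph{model} specifies a finite state space for each variable, a strictly positive distribution $P$ on their product, and selection probabilities $P[S_j = 1 \mid V] = \pi_j(R_j) > 0$.
Thus the DAG is complete on $V$, and $S_j$ is a childless node with parents $R_j$.
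The \emph{data} are the distributions $[O \mid S_j = 1]$ for all samples $O$ of all studies $j$.
Individuals are not linked between samples.
A quantity is \emph{identifiable} if, for every choice of finite state spaces, any two models with the same data give it the same value.

Several nested designs fit this description.
A subsample drawn with known positive probabilities that depend on variables it records can be reweighted to a simple random subsample.
If $R_k \subseteq R_j$, then study $j$ may be nested in study $k$, because scaling $\pi_j$ below $\pi_k$ does not change the data.
If all studies come from one base cohort, we may take that cohort as the population.
Its source population then differs from it by a positive weight, so it acts as a study that records nothing.

\subsection{Comparing two models}

Let $(P, \pi)$ and $(Q, \pi')$ be models on the same state spaces, and let $\E$ denote expectation under $P$.
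Put
\[
  f = \frac{Q}{P}, \qquad
  f_B = \E[f \mid B], \qquad
  w_j = \frac{\pi_j'}{Q[S_j = 1]}, \qquad
  g_j = \frac{\pi_j}{w_j \, P[S_j = 1]}.
\]
The function $f_B$ is the ratio of the two marginal distributions of $B$.
Hence the models agree on $[L \mid H]$ if and only if $f_{H \cup L}$ is a function of $H$.
The two distributions of $V$ in study $j$ are $w_j g_j P$ and $w_j f P$, so the models have the same data if and only if
\begin{equation}
  \label{eq:same}
  \E[\, w_j (f - g_j) \mid O \,] = 0
  \quad \text{for every sample $O$ of every study $j$.}
\end{equation}
For a full sample, this says that $f_O = g_j$.

Conversely, suppose that positive $P$, $f$, $w_j(R_j)$, and $g_j(R_j)$ satisfy \eqref{eq:same} and $\E f = 1$.
Taking $Q = fP$, $\pi_j = \kappa w_j g_j$, and $\pi_j' = \kappa w_j$ for a small $\kappa > 0$ gives two models with the same data.

\section{Complete tools for multiple samples}

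\subsection{Two graphical rules}

Each study carries a set $K_j$, initially $R_j$, on which the discrepancy $g_j$ might depend.
The rules shrink these sets.

Let $D$ be a set of at most two studies, possibly empty.
A sample $O$ of study $j$ is \emph{usable for $D$} if it records $R_k$ for every $k$ in the symmetric difference $D \triangle \{j\}$.
With $W_D = \prod_{k \in D} w_k$, the ratio $W_D / w_j$ is then a function of $O$, and \eqref{eq:same} gives
\begin{equation}
  \label{eq:usable}
  \E[\, W_D (f - g_j) \mid O \,] = 0.
\end{equation}
The samples usable for $D = \emptyset$ are the full ones.

The directed graph $\G_D$ has the studies as its nodes.
It has an arrow $j \to k$ when some sample of study $k$ is usable for $D$ and records $K_j$.
We use the following terms.
\begin{itemize}
\item Study $j$ is \emph{anchored} in $\G_D$ if it has a loop $j \to j$.
\item We write $j \Rightarrow k$ if, in some $\G_D$, study $j$ is anchored and $j \to k$.
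\item An arrow of $\G_D$ is \emph{firm} if its reverse is also present or both of its ends are anchored.
\item To \emph{merge} some studies is to replace each of their sets $K_j$ by the intersection of those sets. The nodes remain separate.
\end{itemize}

\begin{grule}
  \label{rule:one}
  Merge the studies on any closed walk of the relation $\Rightarrow$.
\end{grule}

\begin{grule}
  \label{rule:two}
  Merge two studies that are anchored in $\G_D$ if an arrow between them lies on a closed directed walk of firm arrows in $\G_D$.
\end{grule}

We apply the rules in any order, redrawing the graphs each time, until nothing changes.
Each change lowers $\sum_j |K_j|$ and can be found from the strongly connected components of $O(m^2)$ graphs, so the procedure takes polynomial time.

When all samples are full, Rule~\ref{rule:one} combines two known facts: the cyclic implication of \cite{sagiv1982} and \cite{studeny1992}, and the intersection property of positive distributions.
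Rule~\ref{rule:two} and the graphs with $D \neq \emptyset$ are needed for partial samples.

\begin{lemma}[Soundness]
  \label{lem:sound}
  For any two models with the same data, $g_j$ is a function of $K_j$ at every stage.
\end{lemma}

\begin{proof}
  This holds initially.
  On a product space, a function of $K$ that is also a function of $K'$ is a function of $K \cap K'$.
  It therefore suffices to show that merged studies have equal functions $g_j$.

  If $j \Rightarrow k$, then \eqref{eq:usable} for both studies gives $\E[W_D (g_k - g_j) \mid K_j] = 0$ for some $D$.
  So $g_j(v)$ is an average, with positive weights, of $g_k$ over the points that agree with $v$ on $K_j$.
  Suppose that the functions on a closed walk are not all equal.
  Let $\Omega$ be the set of points where they disagree, and let $\gamma$ be the largest value that any of them takes on $\Omega$.
  Going around the walk, we find $v \in \Omega$ and a step $j \Rightarrow k$ with $g_j(v) = \gamma > g_k(v)$.
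  The averaging property gives a point $v'$ with $g_j(v') = \gamma < g_k(v')$.
  Then $v' \in \Omega$, which contradicts the choice of $\gamma$.
  This justifies Rule~\ref{rule:one}.

  For Rule~\ref{rule:two}, put $N_j = \E[W_D f g_j]$.
  By \eqref{eq:usable}, an arrow $j \to k$ implies $\E[W_D g_j g_k] = N_j$.
  If the reverse arrow is present, then $N_j = N_k$.
  If both ends are anchored, then
  \[
    \E[W_D (g_k - g_j)^2] = N_k - 2N_j + N_j = N_k - N_j.
  \]
  Thus $N$ never decreases along a firm arrow, and it is constant on a closed walk of firm arrows.
  The display then gives $g_j = g_k$.
\end{proof}

\subsection{Identifiability in the population and within studies}

From now on, $K_j$ denotes the final set.
A full sample $O$ of study $j$ \emph{covers} $B \subseteq V$ if $K_j \subseteq B \subseteq O$.
Define the \emph{core} of $B$ by
\[
  c(B) =
  \begin{cases}
    K_j & \text{if a full sample of study $j$ covers $B$,} \\
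    B & \text{if no full sample covers $B$.}
  \end{cases}
\]
If samples of both $j$ and $k$ cover $B$, then $j \Rightarrow k \Rightarrow j$, so $K_j = K_k$ and the core is well defined.

\begin{theorem}[Identification in the population]
  \label{thm:population}
  In the model of Section~\ref{sec:model}, let $H$ and $L$ be disjoint subsets of $V$.
  Then $[L \mid H]$ is identifiable if and only if $c(H \cup L) \subseteq H$.
  For nonempty $L$, this means that some study $j$ has $K_j \subseteq H$ and a full sample recording $H \cup L$.
\end{theorem}

Sufficiency follows from Lemma~\ref{lem:sound}.
If a full sample $O$ of study $j$ covers $B$, then $f_O = g_j$ is a function of $K_j$, so $f_B = g_j$ is a function of $c(B)$.
Necessity follows from the next lemma, which provides one pair of models that defeats every other target at once.

\begin{lemma}[A universal counterexample]
  \label{lem:universal}
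  Every design admits two models with the same data in which each variable takes at least two values and, for some $\varepsilon > 0$,
  \[
    f_B = 1 + \varepsilon\, T_{c(B)} \quad \text{for all } B \subseteq V.
  \]
  Here $T_\emptyset = 0$.
  For each nonempty core $M$, every variable in $M$ has a coordinate, called its share of $T_M$, in a nontrivial finite cyclic group.
  The quantity $T_M$ is an injective function of the sum of these shares.
  Different cores use different coordinates.
\end{lemma}

In this pair, $f_B$ depends on every variable in $c(B)$, which proves Theorem~\ref{thm:population}.
The lemma is proved in Appendices~\ref{app:cores} and~\ref{app:universal}.
Splitting a quantity into additive shares is a standard device from secret sharing \citep{benaloh1990}.
The work lies in constructing selection probabilities that conceal the difference between the two populations from all partial samples simultaneously.

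The same cores settle the question of identification within a study, which is the form of the problem in Theorem~1 of \cite{schnell2024}.
The proof is in Appendix~\ref{app:study}.

\begin{theorem}[Identification within a study]
  \label{thm:study}
  In the model of Section~\ref{sec:model}, let $H$ and $L \neq \emptyset$ be disjoint, and put $B = H \cup L$ and $M = c(B \cup R_j)$.
  Then $[L \mid H, S_j = 1]$ is identifiable if and only if at least one of the following holds:
  \begin{enumerate}[label=(\alph*)]
  \item a sample of study $j$ records $B$;
  \item $R_j \cup c(B) \subseteq H$;
  \item study $j$ is transparent, and either $M = K_j$ or $M \cup K_j \subseteq H$.
  \end{enumerate}
\end{theorem}

\subsection{Sequential cohort and case-control conditions}

Let $X, L_1, A_1, \dots, L_n, A_n, \{Y\}$ be disjoint subsets of $V$ in temporal order, with $n \geq 1$.
Effects are conditional on the baseline variables $X$ and averaged over the covariates $L = \bigcup_{t \leq n} L_t$.
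The exposures are $A = \bigcup_t A_t$.
Each $A_t$ is nonempty, while $X$ and the $L_t$ may be empty.
Put $H_1 = X$, $H_{t+1} = H_t \cup L_t \cup A_t$, and $L_{n+1} = \{Y\}$.

We assume consistency and sequential exchangeability, which place no restriction on $P$.
The causal risk $P[Y^a = y \mid X = x]$ is then given by the g-formula \citep{robins1986}:
\begin{equation}
  \label{eq:g}
  \psi(y \mid a, x) = \sum_l G(x, l, a, y),
  \qquad
  G = \prod_{t=1}^{n+1} P[l_t \mid h_t].
\end{equation}
Risk differences and risk ratios compare $\psi(y \mid a, x)$ with $\psi(y \mid a', x)$.
An odds ratio is the risk ratio at $y$ divided by the risk ratio at $y'$.
We call a measure identifiable if it is identifiable at all values of its arguments.
Each requirement in the following conditions can be checked by Theorem~\ref{thm:population}.

\begin{condition}[Sequential cohort condition]
  \label{cnd:cohort}
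  The distribution $[L_t \mid H_t]$ is identifiable for $t = 1, \dots, n+1$.
\end{condition}

\begin{condition}[Sequential case-control condition with switch time $s \in \{0, \dots, n\}$]
  \label{cnd:cc}
  The following distributions are identifiable:
  \begin{enumerate}[label=(\roman*)]
  \item $[A, L \mid X, Y]$;
  \item $[L_t \mid H_t]$ for $t \leq s$, and $[A_t \mid H_t, L_t]$ for $s < t \leq n$;
  \item $[L_1, \dots, L_s \mid X, A_1, \dots, A_s]$, which is vacuous when $s = 0$.
  \end{enumerate}
\end{condition}

\begin{theorem}[Identification of causal effects]
  \label{thm:causal}
  In the model of Section~\ref{sec:model}, with causal risks given by \eqref{eq:g}:
  \begin{enumerate}[label=(\alph*)]
  \item Risks are identifiable if and only if Condition~\ref{cnd:cohort} holds. The same is true of risk differences.
  \item Risk ratios are identifiable if and only if Condition~\ref{cnd:cohort} holds or Condition~\ref{cnd:cc} holds with $s = 0$.
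  \item Odds ratios are identifiable if and only if Condition~\ref{cnd:cohort} holds or Condition~\ref{cnd:cc} holds for some $s$.
  \end{enumerate}
\end{theorem}

Sufficiency of Condition~\ref{cnd:cohort} is immediate.
For Condition~\ref{cnd:cc}, the chain rule gives
\[
  \psi(y \mid a, x)
  = \frac{P[y \mid x]}{P[a_1, \dots, a_s \mid x]}
  \sum_l
  \frac{P[a, l \mid x, y] \, \prod_{t \leq s} P[l_t \mid h_t]}
  {P[l_1, \dots, l_s \mid x, a_1, \dots, a_s] \, \prod_{s < t \leq n} P[a_t \mid h_t, l_t]}.
\]
The sum is identifiable.
The factor in front cancels from odds ratios, and it cancels from risk ratios when $s = 0$.
That case is inverse probability weighting of case-control data, a known strategy \citep[see, e.g.,][]{penning2022}.
The substance of the theorem is necessity, which is proved in Appendix~\ref{app:causal}.

For $n = 1$ and $L = \emptyset$, part (c) says that the odds ratio is identifiable exactly when $[Y \mid A, X]$ or $[A \mid Y, X]$ is.
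In this model, therefore, no number of additional studies creates a third alternative to the cohort and case-control arguments of \cite{kenah2023}.

\section{Examples}

Section~\ref{sec:registry} shows how a partial sample can identify absolute risks.
Section~\ref{sec:four} shows that graphs with $|D| = 2$ are needed.
Section~\ref{sec:switch} illustrates an intermediate switch time.

\subsection{A registry selected on an unrecorded exposure}
\label{sec:registry}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[>=Latex, semithick]
    \node (A) at (0, 0) {$A$};
    \node (Y) at (2.6, 0) {$Y$};
    \node (S1) at (-2.2, -1.5) {$S_1\colon \{A\}$};
    \node (S3) at (0, -1.5) {$S_3\colon \{Y\}$};
    \node (S2) at (2.6, -1.5) {$S_2\colon \{A,Y\}$};
    \draw[->] (A) -- (Y);
    \draw[->] (A) -- (S3);
    \draw[->] (Y) -- (S2);

    \node (n1) at (6.5, 0) {$1$};
    \node (n2) at (9, 0) {$2$};
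    \node (n3) at (7.75, -1.5) {$3$};
    \draw[->] (n1) -- (n2);
    \draw[<->] (n2) -- (n3);
    \draw[<->] (n3) -- (n1);
    \path[->] (n1) edge[loop left] (n1);
    \path[->] (n2) edge[loop right] (n2);
  \end{tikzpicture}
  \caption{(Left) Three studies, each labeled with the variables it records. (Right) The graph $\G_{\{3\}}$ before any merge. A double-headed arrow stands for arrows in both directions.}
  \label{fig:registry}
\end{figure}

\cite{schnell2024} consider a representative survey of exposure (study~1) together with a case-control sample (study~2).
No rule changes anything in this design.
Without confounding, risk ratios are identifiable and risks are not.

Now add a registry (study~3) that records only $Y$ and whose coverage depends on $A$ in an unknown way (Figure~\ref{fig:registry}).
In $\G_{\{3\}}$, studies~1 and~2 are anchored and $1 \to 2 \to 3 \to 1$ is a walk of firm arrows.
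Rule~\ref{rule:two} gives $K_2 = \emptyset$, so $[A, Y]$ is identifiable.
This remains true if $Y$ has many more levels than $A$, or if the two are independent.

The solution has the form of an empirical likelihood problem \citep{qin1994}.
Let $p$ and $r$ be the distributions of $Y$ in the population and in the registry, and put $w = \pi_3 / P[S_3 = 1]$.
Then $r(y) = p(y) \sum_a w(a) P[a \mid y]$.
Every distribution $p'$ satisfying $\sum_y P[a \mid y]\, p'(y) = P[a]$ for all $a$ has
\[
  \sum_y r(y) \frac{p'(y)}{p(y)} = \sum_a w(a) P[a] = 1.
\]
By Jensen's inequality, $p$ is the unique such $p'$ that maximizes $\sum_y r(y) \log p'(y)$.

For a numerical case, let $A$ be binary with $P[A = 1] = 1/2$.
Let $P[A = 1 \mid y] = (1 + x_y)/2$ with $(x_1, x_2, x_3) = (1/2, -1/2, 1/3)$, and let $r$ be uniform.
These data arise from $w(1) = 1 + \theta$, $w(0) = 1 - \theta$, and $p(y) = 1/\{3(1 + \theta x_y)\}$, provided that $\sum_y p(y) x_y = 0$.
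This equation reduces to $3\theta^2 + 6\theta - 4 = 0$, so $\theta = (\sqrt{21} - 3)/3$ and
\[
  P[Y = 3] = \frac{6 - \sqrt{21}}{5}.
\]
The data are rational and the target is irrational.
Hence no finite sequence of arithmetic operations on the data yields the target, and in particular no do-calculus formula does.
Unlike the example of \cite{kivva2026}, this one cannot be handled by also allowing the solution of linear systems.

\subsection{Causal risks from four unrepresentative studies}
\label{sec:four}

Let $L$ be a confounder, and let each of the following studies have one sample.
\begin{center}
  \begin{tabular}{lcccc}
    \toprule
    Study & 1 & 2 & 3 & 4 \\
    \midrule
    Selected on & $L$ & $Y$ & $A$ & $L$ \\
    Records & $L, A$ & $L, A, Y$ & $L$ & $A, Y$ \\
    \bottomrule
  \end{tabular}
\end{center}
Studies~3 and~4 are opaque, but each records the cause of selection into the other.
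All four samples are usable for $D = \{3, 4\}$, and $1 \to 2 \to 4 \to 3 \to 1$ is a walk of firm arrows.
Rule~\ref{rule:two} gives $K_1 = K_2 = \emptyset$.
The joint distribution and the causal risks are therefore identifiable, although no study is representative.

If either opaque study is removed, no rule changes anything.
Theorem~\ref{thm:causal} then shows that risk ratios are identifiable and risk differences are not.

\subsection{A time-dependent exposure in a case-control study}
\label{sec:switch}

Take $n = 2$ and $X = \emptyset$, with $L_1$ and $L_2$ nonempty.
Suppose that we have a census of $L_1$, a sample of $(L_1, A_1)$ selected on $A_1$, a sample of $(L_1, A_1, L_2, A_2)$ selected on $(L_1, A_1, L_2)$, and a sample of all variables selected on $Y$.
All samples are full and $\G_\emptyset$ has no cycles other than loops, so no set changes.
Condition~\ref{cnd:cohort} fails, and Condition~\ref{cnd:cc} holds only for $s = 1$.
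The marginal causal odds ratios between exposure histories are identifiable, but the risk ratios are not.

\section{Conclusion}

When the population distribution is unrestricted, the search for an identification argument can be replaced by a fixed procedure:
\begin{enumerate}
\item List the causes of selection into each study and the variables recorded in each sample;
\item Apply Rules~\ref{rule:one} and~\ref{rule:two} until nothing changes;
\item Read off the identifiable distributions from Theorems~\ref{thm:population} and~\ref{thm:study};
\item Check Conditions~\ref{cnd:cohort} and~\ref{cnd:cc} for the effect measure of interest.
\end{enumerate}
A negative answer proves that further data or assumptions are needed.

The counterexamples use variables with many levels and specially chosen distributions.
More may therefore be identifiable if variables are known to be binary, if rank conditions are assumed, or if arrows among the substantive variables are absent.
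The same applies if records are linked or selection probabilities are known to factor into stages.
In those settings our positive answers remain valid, but we do not claim completeness.
Zero selection probabilities, as in case-only samples, and direct effects of selection lie outside the model.
Efficient estimation of the targets identified through partial samples is a natural next problem.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{description}
\item[Appendix:] Proofs of Lemma~\ref{lem:universal}, Theorem~\ref{thm:study}, and necessity in Theorem~\ref{thm:causal} follow the references.
\end{description}

\begin{thebibliography}{}

\bibitem[Bareinboim and Pearl, 2012]{bareinboim2012}
Bareinboim, E. and Pearl, J. (2012).
Controlling selection bias in causal inference.
In {\em Proceedings of AISTATS}, pages 100--108.

\bibitem[Bareinboim et~al., 2014]{bareinboim2014}
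Bareinboim, E., Tian, J., and Pearl, J. (2014).
Recovering from selection bias in causal and statistical inference.
In {\em Proceedings of AAAI}, pages 2410--2416.

\bibitem[Benaloh and Leichter, 1990]{benaloh1990}
Benaloh, J. and Leichter, J. (1990).
Generalized secret sharing and monotone functions.
In {\em Advances in Cryptology, CRYPTO '88}, pages 27--35.

\bibitem[Correa et~al., 2019]{correa2019}
Correa, J.~D., Tian, J., and Bareinboim, E. (2019).
Identification of causal effects in the presence of selection bias.
In {\em Proceedings of AAAI}, pages 2744--2751.

\bibitem[d'Haultfoeuille, 2010]{dhaultfoeuille2010}
d'Haultfoeuille, X. (2010).
A new instrumental method for dealing with endogenous selection.
{\em Journal of Econometrics}, 154(1):1--15.

\bibitem[Didelez et~al., 2010]{didelez2010}
Didelez, V., Kreiner, S., and Keiding, N. (2010).
Graphical models for inference under outcome-dependent sampling.
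{\em Statistical Science}, 25(3):368--387.

\bibitem[Gelman and Speed, 1993]{gelman1993}
Gelman, A. and Speed, T.~P. (1993).
Characterizing a joint probability distribution by conditionals.
{\em Journal of the Royal Statistical Society, Series B}, 55(1):185--188.
Corrigendum (1999), 61(2):483.

\bibitem[Graham et~al., 2024]{graham2024}
Graham, E., Carone, M., and Rotnitzky, A. (2024).
Towards a unified theory for semiparametric data fusion with individual-level data.
arXiv:2409.09973.

\bibitem[Hern{\'a}n et~al., 2004]{hernan2004structural}
Hern{\'a}n, M.~A., Hern{\'a}ndez-D{\'\i}az, S., and Robins, J.~M. (2004).
A structural approach to selection bias.
{\em Epidemiology}, 15(5):615--625.

\bibitem[Karvanen, 2026]{karvanen2026}
Karvanen, J. (2026).
Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions.
arXiv:2612.11242.

\bibitem[Kenah, 2023]{kenah2023}
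Kenah, E. (2023).
A potential outcomes approach to selection bias.
{\em Epidemiology}, 34(6):865--872.

\bibitem[Kivva et~al., 2026]{kivva2026}
Kivva, Y., Novik, A., and Kiyavash, N. (2026).
On the incompleteness of do-calculus for universal identifiability.
arXiv:2611.08916.

\bibitem[Miao et~al., 2024]{miao2024}
Miao, W., Liu, L., Li, Y., Tchetgen~Tchetgen, E.~J., and Geng, Z. (2024).
Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable.
{\em ACM/IMS Journal of Data Science}, 1(2).
arXiv:1509.02556.

\bibitem[Penning~de Vries and Groenwold, 2022]{penning2022}
Penning~de Vries, B. B.~L. and Groenwold, R. H.~H. (2022).
Identification of causal effects in case-control studies.
{\em BMC Medical Research Methodology}, 22:7.

\bibitem[Qin and Lawless, 1994]{qin1994}
Qin, J. and Lawless, J. (1994).
Empirical likelihood and general estimating equations.
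{\em Annals of Statistics}, 22(1):300--325.

\bibitem[Robins, 1986]{robins1986}
Robins, J. (1986).
A new approach to causal inference in mortality studies with a sustained exposure period.
{\em Mathematical Modelling}, 7(9--12):1393--1512.

\bibitem[Sagiv and Walecka, 1982]{sagiv1982}
Sagiv, Y. and Walecka, S.~F. (1982).
Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies.
{\em Journal of the ACM}, 29(1):103--117.

\bibitem[Schnell and Kenah, 2024]{schnell2024}
Schnell, P.~M. and Kenah, E. (2024).
Graphical tools for detection and control of selection bias with multiple exposures and samples.
arXiv:2407.20027.

\bibitem[Studen{\'y}, 1992]{studeny1992}
Studen{\'y}, M. (1992).
Conditional independence relations have no finite complete characterization.
In {\em Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes}, volume B, pages 377--396.

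\bibitem[Tikka et~al., 2021]{tikka2021}
Tikka, S., Hyttinen, A., and Karvanen, J. (2021).
Causal effect identification from multiple incomplete data sources: A general search-based approach.
{\em Journal of Statistical Software}, 99(5):1--40.

\end{thebibliography}

\clearpage

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\section{Structure of the cores}
\label{app:cores}

Throughout the appendix, neither rule changes any set.
The definition of the core gives
\begin{equation}
  \label{eq:interval}
  c(B) \subseteq B' \subseteq B \quad \Longrightarrow \quad c(B') = c(B).
\end{equation}
In particular, $c(M) = M$ for every core $M$.
If study $j$ is transparent, then $K_j = c(R_j)$ is a core and $j$ is anchored in $\G_\emptyset$.

A \emph{link} from a core $M$ to a core $M'$ is a set $B \supseteq M$ with $c(B) = M'$.
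If $B$ is covered, we assign to the link a covering sample and its study $j$, so that $M' = K_j$.
If $B$ is uncovered, then $M \subseteq M'$.
Chains of links therefore have the following property.
\begin{itemize}
\item[($*$)] If two covered links are separated only by uncovered links, and the first has study $j$, then the sample of the second records $K_j$.
\end{itemize}

\begin{lemma}
  \label{lem:order}
  The cores have a linear order such that (i) $M \leq c(B)$ for every core $M \subseteq B$, and (ii) $K_j \leq K_k$ whenever $j \Rightarrow k$ and both studies are transparent.
\end{lemma}

\begin{proof}
  It suffices to show that every closed chain of links and steps of type (ii) is constant.
  Before each step $j \Rightarrow k$ of type (ii), insert the link $B = K_j$, assigned to a full sample of $j$.
  If there is now no covered link, then the cores increase under inclusion around the chain and are equal.

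  Otherwise, by ($*$), the studies met along the chain form a closed walk of $\Rightarrow$.
  By Rule~\ref{rule:one}, they all have the same set $K$.
  Any other core on the chain lies between $K$ and the sample of the next covered link.
  It is therefore covered by that sample and equals $K$.
\end{proof}

Now fix a set $D$ of studies \emph{of any size}, and put $R = \bigcup_{k \in D} R_k$.
The following notions depend on $D$.
\begin{itemize}
\item A core $M$ is \emph{closed} if $M = c(B)$ for some $B \supseteq R$, and \emph{open} otherwise. By \eqref{eq:interval}, $M$ is closed if and only if $c(M \cup R) = M$.
\item For closed cores, $M \preceq M'$ means that a chain of links containing $R$ leads from $M$ to $M'$. This implies $M \leq M'$, so $\preceq$ is a partial order.
\item A sample is \emph{active} if it is a partial sample of some $j \in D$ and records $R_k$ for every other $k \in D$.
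\item $\M$ is the set of closed cores that are contained in some active sample.
\end{itemize}

\begin{lemma}
  \label{lem:cases}
  No two distinct members of $\M$ are comparable under $\preceq$.
  Moreover, at least one of the following holds.
  \begin{enumerate}[label=(\Roman*)]
  \item There is a core $K \subseteq R$ with $\M \subseteq \{K\}$ such that every active sample $O$ of a transparent study $j$ has either $K_j = K$, or $K_j > K$ and $K_j \not\subseteq O$.
  \item The empty core is open, and no active sample of a transparent study $j$ contains $K_j$ or any closed core.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $O$ and $O'$ be active samples of studies $j$ and $k$, possibly equal, and work in $\G_{\{j,k\}}$.
  Both samples are usable, as is every full sample containing $R$.
  If $j \neq k$, then there are arrows in both directions, which we write as $j \leftrightarrow k$.
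  If $j = k$, omit this step from the walks below.

  Suppose that $M \subseteq O$ is closed.
  Because $O$ is partial, $M \cup R \neq M = c(M \cup R)$.
  So $M \cup R$ is covered by a full sample of some study $i$ with $K_i = M$.
  This study is anchored, and $i \leftrightarrow j$.
  In the same way, a closed core $M' \subseteq O'$ gives an anchored study $i'$ with $K_{i'} = M'$ and $i' \leftrightarrow k$.

  If $M \preceq M'$, add the links $M \cup R$ and $M' \cup R$ at the two ends of the chain.
  By ($*$), there is a walk $i \to \dots \to i'$ through anchored studies.
  Following it by $i' \leftrightarrow k \leftrightarrow j \leftrightarrow i$ gives a closed walk of firm arrows.
  Rule~\ref{rule:two}, applied to each arrow from $i$ to $i'$, gives $M = M'$.
  This proves the first claim.

  Suppose next that an active sample $O$ of a transparent study $j$ contains $K_j$, and put $K = K_j$.
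  Let $O'$ be any active sample, with study $k$.
  Then $j$ is anchored in $\G_{\{j,k\}}$.
  If $M' \subseteq O'$ is closed, then $j \to i'$ because $K_j \subseteq R$, and Rule~\ref{rule:two} applied to $j \to i' \leftrightarrow k \leftrightarrow j$ gives $M' = K$.
  If $k$ is transparent, then $j \Rightarrow k$ gives $K \leq K_k$.
  If also $K_k \subseteq O'$, then $k \Rightarrow j$ gives equality.
  Thus (I) holds.

  Suppose instead that $\emptyset$ is closed.
  Then $c(R) = \emptyset$, and \eqref{eq:interval} gives $K_j = \emptyset$ for every transparent $j \in D$.
  Also, $\emptyset$ precedes every closed core and belongs to $\M$ whenever $\M$ is nonempty.
  By the first claim, (I) holds with $K = \emptyset$.

  If neither supposition holds, let $O$ be an active sample of a transparent study $j$, so that $K_j \not\subseteq O$.
  A full sample of $j$ anchors it in $\G_{\{j\}}$.
  If $O$ contained a closed core $M$, then $j \leftrightarrow i$ in that graph would give $K_j = M \subseteq O$.
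  Hence (II) holds.
\end{proof}

\section{Proof of Lemma~\ref{lem:universal}}
\label{app:universal}

We first construct a real \emph{signal} $T_M$ for each core, together with an auxiliary variable $\Theta$.
For each set $D$ of studies, we prescribe how the signals behave after reweighting by the selection mechanisms in $D$.
We then realize all of these prescriptions in one positive distribution and divide the signals among the variables.

Number the cores $\emptyset = M_0 < M_1 < \dots < M_r$ as in Lemma~\ref{lem:order}, and put $d = m + 1$.
Let $T_{M_0} = 0$.
For $p \geq 1$, let $T_{M_p}$ range over the integers of absolute value at most $d + p$, and let $\Theta$ range over those of absolute value at most $d + r + 1$.
Each range lies strictly inside the next.
Hence there is a strictly positive distribution $\lambda$ under which $T_{M_0}, \dots, T_{M_r}, \Theta$ is a martingale.
Write $T_{[B]}$ for the signals of all cores contained in $B$.
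By Lemma~\ref{lem:order}(i),
\begin{equation}
  \label{eq:martingale}
  \E_\lambda[\Theta \mid T_{[B]}] = T_{c(B)}.
\end{equation}

\subsection{Measures for one set of studies}

\begin{lemma}
  \label{lem:measures}
  For each set $D$ of studies there are signed measures $\mu_0^D, \dots, \mu_m^D$ on the range of $(T, \Theta)$, with $\mu_0^D$ strictly positive and $\mu_0^\emptyset = \lambda$, such that for all functions $\phi$:
  \begin{enumerate}[label=(\alph*)]
  \item $\int \phi(T_{[B]}) (\Theta - T_{c(B)}) \, d\mu_q^D = 0$ if $B \supseteq R$;
  \item $\int \phi(T_{[O]}) (\Theta - T_{K_j}) \, d\mu_q^D = 0$ if $O$ is an active sample of a transparent study $j$;
  \item $\int \phi(T_{[O]}) \, \Theta \, d\mu_q^D = \int \phi(T_{[O]}) \, d\mu_{q+1}^D$ if $O$ is active and $q < m$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We drop the superscript $D$ and call a signal closed or open according to its core.

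  \emph{Case (I) of Lemma~\ref{lem:cases}.}
  Under $\mu_0$, give $\Theta$, $T_K$, and the closed signals their joint distribution under $\lambda$.
  Given these, let the remaining signals be independent, with positive distributions that depend only on $T_K$.
  Choose these distributions to have mean $T_K$ for cores $M > K$.
  Put $\mu_q = (T_K)^q \mu_0$ for $q \geq 1$.

  If $B \supseteq R$, then $T_{[B]}$ includes $T_K$, so (a) follows from \eqref{eq:martingale}.
  An active sample $O$ contains no closed core other than $K$.
  Given $(T_K, T_{[O]})$, the mean of $\Theta$ is therefore $T_K$, and so is the mean of the signal $T_{K_j}$ in (b).
  This proves (b) and (c).
  For $D = \emptyset$, all cores are closed and $\mu_0 = \lambda$.

  \emph{Case (II).}
  Leave out the open signals for now.
  Call a signed measure on the range of $\Theta$ and the closed signals \emph{calibrated} if it satisfies (a).
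  For an integer $|t| \leq d$, let $\Delta_t$ be the unit mass at the point where all these coordinates equal $t$.
  This point exists because $\emptyset$ is open, and $\Delta_t$ is calibrated.
  We will construct calibrated measures $\nu_0, \dots, \nu_{m+1}$, with $\nu_0$ strictly positive, such that
  \begin{equation}
    \label{eq:ladder}
    \nu_{q+1} \text{ and } \Theta \nu_q \text{ have the same margin on } T_\M = (T_M)_{M \in \M}.
  \end{equation}
  If $\M$ is empty, this concerns only total mass, and we take $\nu_0$ to be the margin of $\lambda$ and the other measures to be zero.

  Suppose that $\M$ is nonempty.
  Any signed measure on $(T_\M, \Theta)$ has a \emph{simple extension} to the closed signals.
  In it, the signals of cores strictly $\preceq$-below a member of $\M$ are zero, and the other closed signals outside $\M$ equal $\Theta$.
  This is well defined because the members of $\M$ are incomparable.
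  The simple extension is calibrated provided that
  \begin{equation}
    \label{eq:simple}
    \int \Theta = 0
    \qquad \text{and} \qquad
    \int \phi(T_M)(\Theta - T_M) = 0 \quad \text{for all $M \in \M$ and all $\phi$.}
  \end{equation}
  To see this, let $B \supseteq R$, and note that every closed core contained in $B$ precedes $c(B)$.
  If $c(B) \in \M$, then every other closed signal in $T_{[B]}$ is zero.
  If $c(B)$ is strictly below a member of $\M$, then all of them are zero.
  Otherwise $T_{c(B)} = \Theta$.

  \emph{Step 1: a positive $\nu_0$ under which the $T_M$, $M \in \M$, have equal moments up to order $m + 2$.}
  The set $\{-d, \dots, d\}$ has at least $m + 3$ points.
  By invertibility of Vandermonde matrices, it carries a signed measure $\lambda_M$ with the same moments of orders $0, \dots, m+2$ as $T_M$ has under $\lambda$.
  Choose $C$ so that $\eta_M(t) = C - \lambda_M(t)$ is positive for all $M \in \M$ and $|t| \leq d$.
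  Each $\eta_M$ has first moment zero and mass $b = C(2d+1) - 1$.

  Let $\Theta = \pm d$ with equal probabilities.
  Given $\Theta = \pm d$, let the $T_M$ be independent with probabilities $\eta_M(t)(1 \pm t/d)/b$.
  This distribution has margins $\eta_M / b$ and satisfies \eqref{eq:simple}.
  Let $\nu_0$ be the margin of $\lambda$ plus $b$ times its simple extension.
  For $q \leq m + 2$, we have $\int T_M^q \, d\nu_0 = C \sum_{|t| \leq d} t^q$, which does not depend on $M$.

  \emph{Step 2: a signed measure $\sigma$ on $T_\M$ is the margin of a calibrated measure if $\beta = \int T_M \, d\sigma$ does not depend on $M$.}
  By subtracting the margin of $\beta \Delta_1$, we may assume that $\beta = 0$.
  Let $\sigma_M$ be the margin of $\sigma$ on $T_M$.
  For each $M$ and $t$, place mass $t \sigma_M(t)$ at the point with $T_M = t$ and all other coordinates zero.
  Call the sum of these masses $\sigma'$.
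  Because $\beta = 0$, the measure $\sigma'$ has total mass zero and margin $t \sigma_M(t)$ on each $T_M$.
  Now put $\sigma'$ on $\{\Theta = 1\}$ and $\sigma - \sigma'$ on $\{\Theta = 0\}$.
  The result has margin $\sigma$ and satisfies \eqref{eq:simple}.

  \emph{Step 3: recursion.}
  Given $\nu_0, \dots, \nu_q$ with $q \leq m$, let $\sigma$ be the margin of $\Theta \nu_q$ on $T_\M$.
  Calibration for $B = M \cup R$ and \eqref{eq:ladder}, used alternately, give
  \[
    \int T_M \, d\sigma = \int T_M^2 \, d\nu_q = \dots = \int T_M^{q+2} \, d\nu_0.
  \]
  By Step~1 this does not depend on $M$, so Step~2 provides $\nu_{q+1}$.

  \emph{Step 4: the open signals.}
  Here $\M$ may again be empty.
  Choose weights $\omega(t)$, $|t| \leq d$, such that $\sum_t t^q \omega(t)$ is the total mass of $\nu_q$ for $q = 0, \dots, m+1$.
  The measures $\nu_q' = \nu_q - \sum_t t^q \omega(t) \Delta_t$ are calibrated, satisfy \eqref{eq:ladder}, and have mass zero.
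  Hence $\int \Theta \, d\nu_q' = 0$ for $q \leq m$.
  Let $\rho_t$ be a positive product distribution on the open signals under which all of them except $T_\emptyset$ have mean $t$.
  Define
  \[
    \mu_q = \nu_q' \otimes \rho_0 + C' \sum_{|t| \leq d} t^q \, \Delta_t \otimes \rho_t,
  \]
  where $0^0 = 1$ and $C'$ is large enough to make $\mu_0$ strictly positive.
  Both terms satisfy (a) and (c).

  In (b), we have $K_j \neq \emptyset$, and $T_{[O]}$ consists of open signals other than $T_{K_j}$.
  Under $\Delta_t \otimes \rho_t$, the conditional mean of $T_{K_j}$ given $T_{[O]}$ is $t = \Theta$, so the second term contributes zero.
  If $K_j$ is open, the first term contributes zero because $\nu_q'$ integrates both $1$ and $\Theta$ to zero.
  If $K_j$ is closed, it contributes zero by calibration.
\end{proof}

\subsection{Combining the measures}

Let $J$ be the set of studies with $R_j \neq \emptyset$, and introduce $Z_j \in \{-1, 0, 1\}$ for each $j \in J$.
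For $\delta > 0$, the functions $1$, $w(z) = \delta + z^2$, and $u(z) = z/\delta$ form a basis of the functions on $\{-1, 0, 1\}$.
The dual basis consists of the signed measures with masses
\[
  \alpha_w = \left( \tfrac12, -1, \tfrac12 \right), \qquad
  \alpha_u = \left( -\tfrac\delta2, 0, \tfrac\delta2 \right), \qquad
  \alpha_1 = (0, 1, 0) - \delta \alpha_w.
\]
For $\tau > 0$, define a signed measure on the range of $(T, \Theta, Z)$ by
\[
  \Pi = \sum_{F \subseteq D \subseteq J} \tau^{|D|} \, \mu^D_{|F|}
  \otimes \bigotimes_{j \in F} \alpha_u
  \otimes \bigotimes_{j \in D \setminus F} \alpha_w
  \otimes \bigotimes_{j \in J \setminus D} \alpha_1.
\]
Only $D = \emptyset$ contributes to the total mass, which is one.

The masses of $\Pi$ are polynomials in $\delta$ and $\tau$.
At $\delta = 0$, a point $(t, \theta, z)$ with $\{j : z_j \neq 0\} = D$ has mass
\[
  (\tau/2)^{|D|} \mu_0^D(t, \theta) + O(\tau^{|D| + 1}).
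\]
Choosing first $\tau$ and then $\delta$ small therefore makes $\Pi$ a strictly positive probability distribution.

Put $e_{D,F} = \prod_{j \in F} u(Z_j) \prod_{j \in D \setminus F} w(Z_j)$.
By duality, every function $\Phi$ of $(T, \Theta)$ satisfies
\begin{equation}
  \label{eq:dual}
  \E_\Pi[\Phi \, e_{D,F}] = \tau^{|D|} \int \Phi \, d\mu^D_{|F|}.
\end{equation}
Write $Z_{[B]} = (Z_j : j \in J,\ R_j \subseteq B)$.
The functions of $Z_{[B]}$ are spanned by those $e_{D,F}$ with $\bigcup_{k \in D} R_k \subseteq B$.
By \eqref{eq:dual} and Lemma~\ref{lem:measures}(a),
\begin{equation}
  \label{eq:cal}
  \E_\Pi[\Theta \mid T_{[B]}, Z_{[B]}] = T_{c(B)} \quad \text{for all } B \subseteq V.
\end{equation}

Now let $O$ be a partial sample of study $j$, and let $e_{D,F}$ be one of the functions spanning those of $Z_{[O]}$.
Then $j \notin D$, and $O$ is active for $D' = D \cup \{j\}$.
Also, $w(Z_j) e_{D,F} = e_{D',F}$ and $u(Z_j) e_{D,F} = e_{D', F \cup \{j\}}$.
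Parts (b) and (c) of Lemma~\ref{lem:measures} for $D'$ give
\begin{align}
  \E_\Pi[\, w(Z_j)(\Theta - T_{K_j}) \mid T_{[O]}, Z_{[O]} \,] &= 0 \quad \text{if $j$ is transparent,} \label{eq:transparent} \\
  \E_\Pi[\, w(Z_j) \Theta - u(Z_j) \mid T_{[O]}, Z_{[O]} \,] &= 0 \quad \text{if $j$ is opaque.} \label{eq:opaque}
\end{align}

\subsection{The two models}

Draw $(T, \Theta, Z)$ from $\Pi$.
For each nonempty core $M$, identify the range of $T_M$ with a cyclic group.
Write $T_M$ as a sum of $|M|$ group elements, chosen uniformly among all ways of doing so, and give one to each variable in $M$.
Independently, split each $Z_j$ among the variables in $R_j$.
Each variable in $V$ consists of its shares and an independent fair coin.
The resulting distribution $P$ is strictly positive.

A proper subset of the shares of any quantity is uniform whatever the value of that quantity.
Thus $B$ determines $(T_{[B]}, Z_{[B]})$ and is independent of $(T, \Theta, Z)$ given them.
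Equations \eqref{eq:cal}--\eqref{eq:opaque} therefore hold with conditioning on $B$ or $O$ itself.

Put $f = 1 + \varepsilon \E[\Theta \mid V]$.
Let $w_j = w(Z_j)$ for $j \in J$ and $w_j = 1$ otherwise, and let
\[
  g_j =
  \begin{cases}
    1 + \varepsilon T_{K_j} & \text{if $j$ is transparent,} \\
    1 + \varepsilon\, u(Z_j)/w(Z_j) & \text{if $j$ is opaque.}
  \end{cases}
\]
For small $\varepsilon$, all these functions are positive, and $w_j$ and $g_j$ are functions of $R_j$.
By \eqref{eq:cal}, $f_B = 1 + \varepsilon T_{c(B)}$.
This gives $\E f = 1$ and gives \eqref{eq:same} for full samples.
For partial samples, \eqref{eq:same} follows from \eqref{eq:transparent} and \eqref{eq:opaque}.
\qed

\section{Proof of Theorem~\ref{thm:study}}
\label{app:study}

Both remaining proofs enlarge the variables by new coordinates with values $\pm 1$, which we call bits.

\begin{lemma}
  \label{lem:bits}
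  Attach at least one bit to each variable in a nonempty set $U \subseteq V$, and let $\chi$ be the product of all the bits.
  Given the old variables, let the bits have a strictly positive distribution $p_0 + \chi b$, where $p_0$ is a fixed distribution and $b$ is a function of the old value of $U$.
  If this is done in two models with the same data, leaving the selection probabilities unchanged, then the new models have the same data.
\end{lemma}

\begin{proof}
  If a sample records $U$, then its bits are generated from its old recorded values in the same way in both models.
  Otherwise, summing over an unrecorded bit removes the term $\chi b$.
  The recorded bits then have a fixed distribution and are independent of the old variables.
\end{proof}

Conditions (a) and (b) of Theorem~\ref{thm:study} are sufficient, the latter because $R_j \subseteq H$ makes the target equal to $[L \mid H]$.
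In general, two models agree on the target if and only if
\[
  \ell = \frac{\E[w_j f \mid B]}{\E[w_j g_j \mid B]}
\]
is a function of $H$.
For the counterexamples, attach one bit to each variable in $B$, with product $\xi$.
Attach a further bit to each variable in $R_j$, with product $\xi'$.
For an indicator $I$ of the old value of $B \cup R_j$, we will use the identity
\begin{equation}
  \label{eq:bits}
  \left(1 + \tfrac12 \xi \xi' I\right)\left(1 + \tfrac12 \xi'\right)
  = 1 + \tfrac12 \xi' + \tfrac12 \xi \xi' I + \tfrac14 \xi I.
\end{equation}
If (a) fails, then each partial sample of study $j$ omits a bit from each of the last three terms.
These terms therefore vanish from its distribution.

\subsection{Transparent studies}

Write $K = K_j$.
For any two models with the same data, $g_j = f_K$ and $f_{B \cup R_j} = f_M$.
Hence $\ell = \E[w_j f_M \mid B] / \E[w_j f_K \mid B]$.
This equals $1$ if $M = K$ and equals $f_M / f_K$ if $M \cup K \subseteq B$.
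So (c) is sufficient.

Suppose that (a) and (c) fail, and take the models of Lemma~\ref{lem:universal}.
Because $M \neq K$, the ratio $f_M / f_K$ depends on every variable in $M \cup K$.
If $M \cup K \subseteq B$, then $\ell$ is not a function of $H$, and we are done.

Otherwise $R_j \not\subseteq B$, and there is a value $v$ of $B \cup R_j$ at which $f_M / f_K \neq \ell$.
Let $I$ be its indicator.
Give the bits a distribution proportional to $1 + \frac12 \xi \xi' I$, which preserves equality of the data by Lemma~\ref{lem:bits}.
Then multiply the selection probability of study $j$ by $(2 + \xi')/3$ in both models.
The full samples of $j$ record this factor and its partial samples are unaffected, so the data still agree.
By \eqref{eq:bits}, the new ratio $\ell$ is proportional to
\[
  \frac{\E[w_j f_M \mid B] + \frac14 \xi \, \E[w_j f_M I \mid B]}
  {\E[w_j f_K \mid B] + \frac14 \xi \, \E[w_j f_K I \mid B]},
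\]
where the expectations refer to the old variables.
By the choice of $v$, this depends on $\xi$ and therefore on $L$.

\subsection{Opaque studies}

Suppose that (a) and (b) fail.
If $R_j \subseteq H$, then the target is $[L \mid H]$ and Theorem~\ref{thm:population} applies.
Otherwise, let the variables consist only of their bits and independent fair coins, with $P = Q$ proportional to $1 + \frac12 \xi \xi'$.
Let all selection probabilities be constant, except that $\pi_j' = (2 + \xi')/3$.
All samples of $j$ are partial, so the data agree by \eqref{eq:bits} with $I = 1$.
If $R_j \subseteq B$, then $\ell = 1 + \frac12 \xi'$, and otherwise $\ell = 1 + \frac14 \xi$.
Neither is a function of $H$.
\qed

\section{Necessity of the sequential conditions}
\label{app:causal}

Take the models of Lemma~\ref{lem:universal}, and write $G_P$, $G_Q$, $\psi_P$, and $\psi_Q$ for their versions of \eqref{eq:g}.
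We first show that summation over $l$ cannot hide a difference between $G_P$ and $G_Q$.

\subsection{From effect measures to the terms of the g-formula}

Fix $(x, l, a, y)$ and let $I$ be its indicator.
Attach one bit to each variable in $H_{n+1}$, with product $\xi$, and attach a bit $\eta$ to $Y$.
Give the bits a conditional distribution proportional to
\[
  1 + \tfrac12 \xi + \tfrac14 \xi \eta I.
\]
By Lemma~\ref{lem:bits}, the enlarged models have the same data.

The bits on $H_{n+1}$ are independent of the old variables, and every proper subset of them is uniform.
Because $A_n$ is nonempty, each covariate factor in \eqref{eq:g} is multiplied by the uniform distribution on its bits.
The outcome factor is multiplied by $\frac12 \{1 + \eta I \xi / (4 + 2\xi)\}$.
Set the bits on $X$ and $A$ equal to $1$.
The average of $\xi / (4 + 2\xi)$ over the bits on $L$ is then $\zeta = 1/6$ if $L$ is empty and $\zeta = -1/6$ otherwise.
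In either enlarged model, the causal risk of the outcome $(y, \eta)$ is
\[
  \tfrac12 \{ \psi(y \mid a, x) + \eta \zeta G(x, l, a, y) \} \ \text{ under } a,
  \qquad
  \tfrac12 \psi(y \mid a', x) \ \text{ under } a' \neq a.
\]

The odds ratio comparing $(y, 1)$ with $(y, -1)$ is $(\psi + \zeta G)/(\psi - \zeta G)$, which determines $G/\psi$.
The risk differences at these two outcomes differ by $\zeta G$.
Since $(x, l, a, y)$ was arbitrary, we obtain three conclusions about the original pair.
\begin{itemize}
\item If odds ratios are identifiable, then $G_Q/G_P = \psi_Q/\psi_P$. Equality of the original odds ratios makes this a function of $(x, y)$ times a function of $(x, a)$.
\item If risk ratios are identifiable, then so are odds ratios, and $G_Q/G_P = \psi_Q/\psi_P$ is a function of $(x, y)$.
\item If risks or risk differences are identifiable, then $G_Q/G_P = 1$.
\end{itemize}

\subsection{From the g-formula to the cores}

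Consider the increasing sequence of sets
\[
  H_1 \subseteq H_1 \cup L_1 \subseteq H_2 \subseteq \dots \subseteq H_{n+1} \subseteq H_{n+1} \cup L_{n+1},
\]
and give its terms the alternating signs $-, +, \dots, -, +$.
Let $e_M$ be the sum of the signs of the terms with core $M$.
By Lemma~\ref{lem:universal},
\[
  \log \frac{G_Q}{G_P} = \sum_M e_M \log(1 + \varepsilon T_M).
\]

Suppose that $M \neq \emptyset$ and $e_M \neq 0$.
If we vary only the shares of $T_M$, then the right side is a nonconstant function of their sum, so it depends on every variable in $M$.
It also cannot be a function of one share plus a function of another, with the rest held fixed.
Indeed, averaging over either share gives a constant, which would force both functions to be constant.
The three conclusions above therefore imply that every core $M$ with $e_M \neq 0$ satisfies
\begin{equation}
  \label{eq:support}
  \begin{array}{ll}
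    M \subseteq X \cup \{Y\} \text{ or } M \subseteq X \cup A & \text{if odds ratios are identifiable,} \\
    M \subseteq X \cup \{Y\} & \text{if risk ratios are identifiable,} \\
    M = \emptyset & \text{if risks or risk differences are identifiable.}
  \end{array}
\end{equation}

By Lemma~\ref{lem:order}, the cores along the sequence never decrease, so the terms with a given core form one consecutive run.
Call a step of the sequence a \emph{jump} if the core changes.
It is an $L$-jump or an $A$-jump according to whether it adds some $L_t$, $t \leq n+1$, or some $A_t$.
By \eqref{eq:interval}, a step is a jump exactly when the new core meets the added set.
By Theorem~\ref{thm:population}, this happens exactly when the distribution of the added set given the previous term is not identifiable.

Suppose that one of the measures is identifiable and that Condition~\ref{cnd:cohort} fails.
Then the inclusions in the first line of \eqref{eq:support} apply, and there is an $L$-jump.
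Let the first one add $L_{s+1}$, where $0 \leq s \leq n$.
Then $[L_t \mid H_t]$ is identifiable for $t \leq s$.

The run just before this jump ends with a minus sign.
It also starts with a minus sign, because it is either the first run or is entered by an $A$-jump.
Its core $c(H_{s+1})$ thus has coefficient $-1$, and \eqref{eq:support} gives
\[
  c(H_{s+1}) \subseteq X \cup A_1 \cup \dots \cup A_s.
\]
This is part (iii) of Condition~\ref{cnd:cc}.

A run entered by a jump that adds $L_t$ with $t \leq n$ starts with a plus sign, and its core meets $L_t$.
By \eqref{eq:support}, its coefficient is zero.
It therefore ends with a minus sign and is left by another $L$-jump.
By induction, every jump from $L_{s+1}$ onward is an $L$-jump, and the last one adds $Y$.
So $[A_t \mid H_t, L_t]$ is identifiable for $t > s$, which completes part (ii).

The final run has one term.
Its core contains $Y$ and has coefficient $1$, so it lies in $X \cup \{Y\}$.
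This is part (i).
Hence Condition~\ref{cnd:cc} holds, which proves Theorem~\ref{thm:causal}(c).

If risk ratios are identifiable, then the second line of \eqref{eq:support} gives $c(H_{s+1}) \subseteq X$.
By \eqref{eq:interval}, there are no jumps between $H_1$ and $H_{s+1}$, and hence no $A$-jumps at all.
So Condition~\ref{cnd:cc} holds with switch time $0$, which proves (b).
Finally, the core of the last run violates the third line of \eqref{eq:support}.
Neither risks nor risk differences can therefore be identifiable when Condition~\ref{cnd:cohort} fails, which proves (a).
\qed

\end{document}
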